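\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newcommand{\Me}{\mathrm{Me}}
\newcommand{\Mee}{\widehat{\Me}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cW}{\mathcal{W}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]

\begin{document}

\title{The median and the direction of a jittered random walk}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $(S_t)$ be a random walk or a L\'evy process in $\R^d$ with mean $t\mu$, an invertible covariance matrix and a finite moment of order $d+1$. This paper shows that a single independent random vector $V$ can make the central limit theorem exact on cones: at every time $t$, the direction of $S_t+V-t\mu$ is distributed as the direction of the Gaussian limit. This holds for symmetric increments, for increments whose characteristic function decays like a power and, in dimension one, for all discrete random walks and all subordinators. In particular, the median of $S_t+V$ is exactly $t\mu$ for all $t$. Under the moment assumption alone the error can be made exponentially small, and an example shows that it cannot always be removed. The result yields median-based estimators which are robust and have no asymptotic bias.
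\end{abstract}

\section{Introduction and position of the problem}

The sample median is the simplest robust substitute for the sample mean, but for a skewed distribution it estimates another quantity. For counts, one also has to restore the existence of a density. This is usually done by jittering, that is, by adding an independent variable $U$ uniform on $(0,1)$. The device goes back to \cite{stevens}; it was used for quantile regression by \cite{machado} and for spatial point processes by \cite{coeurjolly}.

Let us fix some notation. We write $\Me_Y$ for the median of a random variable $Y$ and $\Mee(\mathbf Y)$ for the median of a sample $\mathbf Y$. Throughout, $(S_t)_{t\in\T}$ is either a random walk, with $\T=\{0,1,2,\dots\}$, or a L\'evy process, with $\T=[0,\infty)$. It takes values in $\R^d$ and starts from $0$. Unless otherwise stated, $S_1$ has mean $\mu$ and an invertible covariance matrix $\Sigma$. We let $X_t=S_t-t\mu$ and $G\sim N(0,\Sigma)$. When $d=1$, the variance and the third moment of $X_1$ are denoted by $\sigma^2$ and $\kappa_3$.

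The distance between $\Me_{S_t}$ and $t\mu$ has been studied for a long time. For the Poisson process $(N_t)$ it is bounded but has no limit, see \cite{chenrubin,choi,adell}. For a non-lattice walk with a third moment, $\Me_{S_t}-t\mu$ tends to $-\kappa_3/(6\sigma^2)$, see \cite{hall}. Our starting point is the theorem of Coeurjolly and Rousseau-Tr\'epanier \cite{crt}, according to which
\begin{equation}\label{eq:crt}
\Me_{N_t+U-1/3}=t+\frac{\mathcal H(t-\lfloor t\rfloor)}{t}+o\left(\frac1t\right)
\end{equation}
for an explicit function $\mathcal H$ with range $[-8/405,4/135]$. Asymptotic results of this type were then obtained for the negative binomial distribution by \cite{ouimet} and for the Skellam distribution by \cite{denakpo}; see also \cite{maronna} for the robustness of the jittered median.

Equation~\eqref{eq:crt} says that one fixed jitter brings the median very close to the mean at all large times. A remainder is left, so that the corrected sample median does not in general converge to the parameter. We are led to ask whether, for a general process, some independent jitter $V$ achieves
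\begin{equation}\label{eq:median}
\Me_{S_t+V}=t\mu\qquad\text{for all } t\in\T.
\end{equation}
For a single $t$ this is only a matter of recentring. The point is that $V$ may not depend on $t$, which is the unknown parameter of the statistical problem.

Equation~\eqref{eq:median} means that the sign of $X_t+V$ has exactly the law predicted by the central limit theorem. In $\R^d$ the sign becomes a direction. Call \emph{cone} any Borel set $\cC$ such that $r\cC=\cC$ for all $r>0$. We say that a random vector $V$, independent of the process, is an \emph{exact jitter} if
\begin{equation}\label{eq:exact}
\P(S_t+V-t\mu\in\cC)=\P(G\in\cC)\qquad\text{for all $t\in\T$ and all cones $\cC$.}
\end{equation}
Without a jitter, one is far from~\eqref{eq:exact}. With a third moment, the error is $O(t^{-1/2})$ on convex sets \cite{bentkus}, and this order is typically attained on half-spaces. With a second moment only, Ros\'en \cite{rosen} proved that $\sum_n n^{-1}|\P(X_n<0)-1/2|<\infty$ when $d=1$. On general cones there may be no convergence at all, since a discrete walk lives on countably many rays. The only classical non-symmetric instance of~\eqref{eq:median} we know is the relation between the inverse Gaussian and Birnbaum--Saunders distributions \cite{jorgensen}, recalled in Section~\ref{sec:ig}.

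The contribution of this paper is to show that exact jitters exist in great generality, and yet not always. The proof has two steps. We first find a signed solution of~\eqref{eq:exact}. For a walk with densities $p_n$, it is formally $\frac12\operatorname{div}\{y\sum_{n\ge1}p_n(y)/n\}$, which involves the harmonic renewal measure (see \cite{grubel}, where this measure is also studied with Banach algebras). We then make this solution positive by running the process for an independent random time. That a signed measure with positive mass can be made positive by convolution is an idea of Ruzsa and Sz\'ekely \cite{ruzsa}, used by \cite{pomatto} to obtain stochastic dominance from independent noise. Their theorem cannot be applied here, because an arbitrary convolution destroys~\eqref{eq:exact}.

Section~\ref{sec:result} states and proves the main result and describes its limits. Section~\ref{sec:illus} gives an explicit example and the statistical consequences. Technical lemmas are collected in the Appendix.

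\section{Main result}\label{sec:result}

To treat both kinds of processes together, we let $e_t(q)=(1-q)^t$ for a random walk and $e_t(q)=\ee^{-tq}$ for a L\'evy process. Then $\E\,\ee^{\ii u\cdot X_t}=e_t(\psi(u))$, where
\begin{equation}\label{eq:psi}
\psi(u)=\frac12u\cdot Qu+\int\left(1+\ii u\cdot x-\ee^{\ii u\cdot x}\right)\Pi(\dd x)
\end{equation}
and $\Sigma=Q+\int xx^\top\Pi(\dd x)$. For a L\'evy process, $Q$ is the Gaussian covariance and $\Pi$ the L\'evy measure. For a walk, $Q=0$ and $\Pi$ is the law of $X_1$. In both cases, for $s>0$, $\E|X_1|^s<\infty$ if and only if $\int_{|x|>1}|x|^s\Pi(\dd x)<\infty$, see \cite[Theorem 25.3]{sato}. We consider four alternative conditions.
\begin{itemize}
\item[(A1)] $X_1$ and $-X_1$ have the same law.
\item[(A2)] $d=1$ and $\psi(u_0)$ is real for some $u_0>0$.
\item[(A3)] $\psi(u)=q_0+O(|u|^{-\varepsilon})$ as $|u|\to\infty$, for some constant $q_0$ and some $\varepsilon>0$.
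\item[(A4)] $|\psi(u)\ee^{\psi(u)}|\ge|u|^\varepsilon$ for large $|u|$, for some $\varepsilon>0$.
\end{itemize}
If the characteristic function of $S_1$ decays like some negative power of $|u|$, then (A3) holds for a walk and (A4) for a L\'evy process. This is the case when $S_1$ has a density of bounded variation.

\begin{theorem}\label{thm:main}
Let $p\ge0$, with $p<1$ if $d\ge2$, and assume that $\E|S_1|^{d+1+p}<\infty$.

(i) There exist $\gamma>0$ and a random vector $V$, independent of the process, with a continuous positive density and $\E|V|^p<\infty$, such that, as $t\to\infty$,
\begin{equation}\label{eq:expo}
\sup_{\cC\text{ cone}}\big|\P(S_t+V-t\mu\in\cC)-\P(G\in\cC)\big|=O(\ee^{-\gamma t}).
\end{equation}

(ii) If one of the conditions (A1)--(A4) holds, then $V$ can moreover be chosen to be an exact jitter: the left-hand side of~\eqref{eq:expo} is zero for every $t\in\T$.
\end{theorem}

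Under (ii), every half-space whose boundary contains $t\mu$ has probability $1/2$, and the unit vector pointing from $t\mu$ to $S_t+V$ has mean zero. So the coordinatewise, spatial and Tukey medians of $S_t+V$ are all equal to $t\mu$. More generally, every scale-invariant function of $X_t+V$ has exactly the law it has under the Gaussian limit. In dimension one, a finite variance is enough, and the theorem reads as follows.

\begin{corollary}\label{cor}
Let $d=1$ and $0<\sigma^2<\infty$. There is an independent jitter $V$ such that $\Me_{S_t+V}-t\mu$ tends to $0$ exponentially fast. There is one such that $\Me_{S_t+V}=t\mu$ for all $t\in\T$ in each of the following cases:
\begin{itemize}
\item[(a)] a random walk whose steps are discrete, or have atoms which are not symmetric about $\mu$, or have a density of bounded variation;
\item[(b)] a L\'evy process which is integer-valued, or has jumps of one sign only, or has a Gaussian component.
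\end{itemize}
\end{corollary}

One might expect (A1)--(A4) to be an artefact of the proof. The next result shows that some condition of this kind is needed. It also shows that the second moment in dimension one, and the restriction $p<1$ in higher dimension, are optimal.

\begin{theorem}\label{thm:limits}
(i) There is a centred random walk on $\R$, whose steps have a continuous density and moments of all orders, for which no independent $V$ makes $0$ a median of $S_n+V$ for all $n\ge1$.

(ii) For every $s<2$, there is a centred random walk on $\R$ with $\E|S_1|^s<\infty$ such that $\P(S_n+V\le0)\not\to1/2$, whatever $V$.

(iii) Let $d\ge2$ and let the coordinates of the steps be independent standard exponential variables. Then every independent $V$ satisfying~\eqref{eq:expo} has $\E|V|=\infty$.
\end{theorem}

For $d\ge2$, we do not know whether the order $d+1$ is optimal, nor which non-symmetric lattice processes have an exact jitter. For the latter we only prove~\eqref{eq:expo}.

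\medskip
We now prepare the proof of Theorem~\ref{thm:main}. An invertible linear map preserves cones and the conditions (A1)--(A4), so we assume in this proof and in its lemmas that $\Sigma=2I$. The letters $c,C$ denote positive constants which may change from line to line. Let $k=d+1+\lfloor p\rfloor$, so that $k>d+p$. By~\eqref{eq:psi}, $\psi$ is of class $C^k$, its derivatives of orders $2,\dots,k$ are bounded, $\psi(-u)=\overline{\psi(u)}$, and
\begin{equation}\label{eq:basic}
\Re\psi\ge0,\qquad|\nabla\psi(u)|\le C|u|,\qquad\psi(u)\sim|u|^2\ \text{ as }u\to0.
\end{equation}
For an integrable function $f$ on $\R^d$, we let $\hat f(u)=\int\ee^{\ii u\cdot y}f(y)\dd y$ and $f_{[s]}(y)=s^{-d}f(y/s)$. We also set
\[
f^*(\rho)=\operatorname*{ess\,sup}_{|y|\ge\rho}|f(y)|,\qquad\|f\|=\int f^*(|y|)(1+|y|)^p\,\dd y,
\]
and we denote by $\cB$ the space of functions with $\|f\|<\infty$. This is a weighted version of an algebra introduced by Beurling \cite{beurling}. Let $g$ be the density with characteristic function $(1+|u|^2)^{-d}$. It is bounded and continuous, and it is positive since it is a scale mixture of Gaussian densities.

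Finally, we call \emph{window} any function $m:\R^d\to\mathbb C$ of class $C^k$ such that $m(0)=1$, $m(-u)=\overline{m(u)}$, the derivatives of $m$ of orders $0,\dots,k$ are $O(|u|^{-2d-2k})$ at infinity, and
\begin{equation}\label{eq:window}
|\psi(u)|\ge c\min(1,|u|^2)\quad\text{on the support of }m.
\end{equation}
Theorem~\ref{thm:main} will be derived from the following proposition.

\begin{proposition}\label{prop}
For every window $m$, there is a probability distribution $(\pi_j)_{j\ge0}$ with $\sum_j2^{jp}\pi_j<\infty$ such that, with $K(q)=\sum_j\pi_j(1+4^jq)^{-d}$,
\begin{equation}\label{eq:V}
\hat f(u)=\frac{u\cdot\nabla\psi(u)}{2\psi(u)}\,m(u)^2\,K(\psi(u))
\end{equation}
is the characteristic function of a continuous probability density $f\in\cB$. Moreover, $f\ge c\,g_{[s]}$ for some $c,s>0$. (The right-hand side of~\eqref{eq:V} is understood as $1$ at $u=0$ and as $0$ outside the support of $m$.)
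\end{proposition}

\begin{proof}
Lemma~\ref{lem:llt} shows that there are real continuous functions $f_j\in\cB$ with
\[
\hat f_j=\frac{u\cdot\nabla\psi}{2\psi}\,m^2\,(1+4^j\psi)^{-d},
\]
and that $f_j=(g+r_j)_{[2^j]}$, where $\|r_j\|+\|r_j\|_\infty\to0$. The idea is to cover the error at one scale by the main terms at the same and larger scales.

Let $c_0>0$ be the minimum of $g$ on the unit ball, so that $g_{[2^i]}(y)\ge c_02^{-id}$ for $|y|\le2^i$. Put $\varepsilon_{j,0}=\|r_j\|_\infty/c_0$ and $\varepsilon_{j,i}=2^{id}r_j^*(2^{i-1})/c_0$ for $i\ge1$. Then $|r_j|\le\sum_i\varepsilon_{j,i}\,g_{[2^i]}$, whence
\begin{equation}\label{eq:cover}
f_j\ge g_{[2^j]}-\sum_{i\ge0}\varepsilon_{j,i}\,g_{[2^{j+i}]}.
\end{equation}
Integrating $r_j^*$ over the shells $2^{i-2}<|y|\le2^{i-1}$, we obtain
\[
\sum_{i\ge0}2^{ip}\varepsilon_{j,i}\le C\left(\|r_j\|_\infty+\|r_j\|\right)\le\frac12
\]
for all $j\ge j_0$, if $j_0$ is large enough.

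Let $A$ be the nonnegative upper triangular matrix defined by $A(j,j+i)=\varepsilon_{j,i}$ for $j\ge j_0$ and $i\ge0$. Let $\delta$ be the unit row vector at $j_0$ and $\omega=\sum_{n\ge0}\delta A^n$. Multiplication by $A$ has norm at most $1/2$ on $\ell^1$ with weights $2^{jp}$. Thus $\sum_j2^{jp}\omega_j<\infty$ and $\omega-\omega A=\delta$. From~\eqref{eq:cover},
\[
\sum_j\omega_jf_j\ge\sum_j(\omega-\omega A)_j\,g_{[2^j]}=g_{[2^{j_0}]}>0.
\]
Since $\|f_j\|_\infty\le C$ and $\|f_j\|\le C2^{jp}$, the series on the left converges uniformly and in $\cB$. Each $f_j$ has integral $1$, so it remains to take $\pi_j=\omega_j/\sum_l\omega_l$ for $j\ge j_0$ and $\pi_j=0$ otherwise.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In each case we choose a window and let $V$ have the density given by Proposition~\ref{prop}. We denote by $p_t$ the density of $X_t+V$, so that $\hat p_t=\hat f\,e_t(\psi)$. The function $K$ is holomorphic on $\mathbb C\setminus(-\infty,0]$, and $|K(q)|\le1$ for $\Re q\ge0$.

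We shall apply Lemma~\ref{lem:cone}. It states that an integrable function with integral $1$ gives to every cone its Gaussian mass as soon as its Fourier transform is $-u\cdot\nabla J(u)$ for $u\neq0$, where $J$ is of class $C^1$ on $\R^d\setminus\{0\}$ and
\begin{equation}\label{eq:J}
\lim_{|u|\to\infty}J(u)=0,\qquad\lim_{\rho\to0}\ \sup_{|u|=|v|=\rho}|J(u)-J(v)|=0.
\end{equation}

\emph{Proof of (ii).} We first define a symmetric open set $\cD\ni0$ and a value $q_0\in(0,\infty]$ such that $\psi$ has no zero in $\overline\cD\setminus\{0\}$, and such that either $\cD$ is bounded and $\psi=q_0$ on $\partial\cD$, or $\cD=\R^d$ and $\psi\to q_0$ at infinity.
\begin{itemize}
\item Under (A1), $\psi$ is real. Choose $\rho_0$ such that $\psi(u)\ge|u|^2/2$ for $|u|\le\rho_0$. Take $q_0=\rho_0^2/4$ and $\cD=\{u:|u|<\rho_0,\ \psi(u)<q_0\}$.
\item Under (A2), we may assume that $\psi$ has no zero in $(0,u_0]$. Indeed, if $u_1$ is its smallest positive zero, then $u_1X_t\in2\pi\mathbb Z$ almost surely. So $e_t(\psi(u_1/2))$ is real for all $t$, hence $\psi(u_1/2)$ is real, and we replace $u_0$ by $u_1/2$. Take $\cD=(-u_0,u_0)$ and $q_0=\psi(u_0)$.
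\item Under (A3) or (A4), take $\cD=\R^d$, with $q_0=\infty$ under (A4). A zero $u_1\ne0$ of $\psi$ would be a period of $\psi$, which is impossible because $\psi$ is not constant and has a finite or infinite limit at infinity. Under (A3), $q_0$ is real because $\psi(-u)=\overline{\psi(u)}$. It is positive, since otherwise the characteristic function of $X_1$ would tend to $1$ and $X_1$ would be zero.
\end{itemize}
Let $M(q)=(1-q/q_0)^r$ if $q_0<\infty$ and $M(q)=\ee^{-rq}(1+q)^{-r}$ if $q_0=\infty$, where $r>k$ is an integer. Put $m=M(\psi)\mathbf 1_\cD$. If $\cD$ is bounded, $M(\psi)$ vanishes on $\partial\cD$ with its derivatives up to order $k$, so $m$ is of class $C^k$. If $\cD=\R^d$, the derivatives of $m$ up to order $k$ are $O(|u|^{k-\varepsilon(r-k)})$. In both cases $m$ is a window for $r$ large enough.

Fix $t\in\T$ and define, for $q\in\mathbb C\setminus(-\infty,0]$,
\begin{equation}\label{eq:H}
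H_t(q)=\frac12\int_q^{q_0}M(z)^2K(z)e_t(z)\frac{\dd z}{z}.
\end{equation}
The case $q_0=\infty$ only occurs for a L\'evy process, since $|\psi|\le2$ for a walk. The path then ends along the positive axis. The integrand is $O(|z|^{-3})$ in the half-plane $\Re z\ge0$, so $H_t(q)\to0$ as $q\to\infty$ in this half-plane.

Let $J=H_t(\psi)$ on $\cD\setminus\{0\}$ and $J=0$ outside $\cD$. Since $H_t$ and $H_t'$ vanish at $q_0$, the function $J$ is of class $C^1$ away from $0$ and tends to $0$ at infinity. By the chain rule and~\eqref{eq:V},
\[
-u\cdot\nabla J(u)=\frac{u\cdot\nabla\psi(u)}{2\psi(u)}\,m(u)^2K(\psi(u))\,e_t(\psi(u))=\hat p_t(u).
\]
If $|u|=|v|=\rho\to0$, then $\psi(u)$ and $\psi(v)$ are both $\rho^2(1+o(1))$, uniformly. The segment joining them has length $o(\rho^2)$, and $H_t'=O(\rho^{-2})$ on it. Thus~\eqref{eq:J} holds, and Lemma~\ref{lem:cone} gives~\eqref{eq:exact}.

\emph{Proof of (i).} By~\eqref{eq:basic}, there is a closed ball centred at $0$ on which $|\psi(u)|\ge|u|^2/2$ and $|1-\psi(u)|<1$ for $u\ne0$. Let $m$ be real, smooth, radial, supported in this ball and equal to $1$ near $0$. It is a window. Define $H_t$ by~\eqref{eq:H} with $M=1$ and $q_0=1$, and let $J=m^2H_t(\psi)$. As above, \eqref{eq:J} holds, but now
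\[
-u\cdot\nabla J=\hat p_t-w_t,\qquad w_t=\big(u\cdot\nabla(m^2)\big)H_t(\psi).
\]
The function $\psi$ maps the support of $\nabla m$ into a disc $|1-z|\le\rho_1$ with $\rho_1<1$. On a slightly larger disc, $|e_t|\le\ee^{-\gamma t}$ for some $\gamma>0$. By Cauchy's estimates, $w_t$ and its derivatives up to order $k$ are $O(\ee^{-\gamma t})$, and they have a fixed compact support. By Lemma~\ref{lem:algebra}, $w_t$ is the Fourier transform of a function $\omega_t$ with $\int|\omega_t|=O(\ee^{-\gamma t})$ and $\int\omega_t=w_t(0)=0$. Lemma~\ref{lem:cone}, applied to $p_t-\omega_t$, gives~\eqref{eq:expo}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
We use Theorem~\ref{thm:main} with $p=0$. The median is unique since $p_t>0$. Here $g(y)=\ee^{-|y|}/2$, so Proposition~\ref{prop} and Chebyshev's inequality give $p_t\ge c\,\ee^{-C\sqrt t}$ on $[-1,1]$. Together with~\eqref{eq:expo}, this proves the first assertion.

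(a) A density of bounded variation gives (A3). For the other two cases, suppose that (A2) fails. Then $B(u)=\E\sin(uX_1)$ has a constant sign on $(0,\infty)$. Its average over $(0,R)$ tends to $0$ as $R\to\infty$, hence so does the average of $|B|$. But the average of $B(u)\sin(ux)$ tends to $\{\P(X_1=x)-\P(X_1=-x)\}/2$. So the atoms of $X_1$ are symmetric. If $X_1$ is discrete, it follows that $B=0$, a contradiction.

(b) If $Q>0$, then $\Re\psi(u)\ge Qu^2/2$. If $\Pi\ne0$ is carried by a half-line, then $|\Im\psi(u)|=\int(|ux|-\sin|ux|)\Pi(\dd x)\ge c|u|$ for large $|u|$. Both give (A4). An integer-valued process is compound Poisson, and $\psi(u)=\ii u\mu+\int(1-\ee^{\ii ux})\Pi(\dd x)$. Then (A4) holds if $\mu\neq0$, and (A2) holds with $u_0=\pi$ if $\mu=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limits}]
(i) Let the steps have the characteristic function $\phi$ of Lemma~\ref{lem:counter}, and suppose that $V$ exists, with characteristic function $v$. As $S_n+V$ has a density, $\P(S_n+V\le0)=1/2$ for all $n\ge1$. By the inversion formula of \cite{gil}, the improper integral $\int_0^\infty\Im(v\phi^n)\,\dd u/u$ vanishes. Subtracting consecutive identities, we get $\int_\R v\phi^n(1-\phi)\,\dd u/u=0$ for all $n\ge1$. Lemma~\ref{lem:counter} implies that $v=0$ almost everywhere on $(0,1)$, which is impossible for a characteristic function.

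(ii) Take centred $\alpha$-stable steps, totally skewed to the right, with $\max(s,1)<\alpha<2$. By scaling, $\P(S_n+V\le0)\to\P(S_1\le0)$, which equals $1/\alpha$, see \cite[Chapter VIII]{bertoin}.

(iii) Suppose that $\E|V|<\infty$ and let $\theta\ne0$. The steps of $\theta\cdot X_n$ have a density, variance $\sigma^2=|\theta|^2$ and third moment $\kappa_3=2\sum_j\theta_j^3$. Let $\Phi$ be the standard normal distribution function. By \cite[Theorem XVI.4.1]{feller}, uniformly in $x$,
\[
\P(\theta\cdot X_n\le\sigma x\sqrt n)=\Phi(x)+\frac{\kappa_3}{6\sigma^3\sqrt n}(1-x^2)\Phi'(x)+o(n^{-1/2}).
\]
Taking $x=-\theta\cdot V/(\sigma\sqrt n)$ and using dominated convergence,
\[
\sigma\sqrt{2\pi n}\left\{\P\big(\theta\cdot(X_n+V)\le0\big)-\frac12\right\}\to\frac{\kappa_3}{6\sigma^2}-\theta\cdot\E V.
\]
So~\eqref{eq:expo} forces $\theta\cdot\E V=\sum_j\theta_j^3/(3|\theta|^2)$. The right-hand side equals $1/3$ at each of the first two basis vectors and at their sum, so it is not linear.
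\end{proof}

We close this section by returning to~\eqref{eq:crt}. Let $d=1$ and $p\ge1$. As $u\to0$, we have $\psi(u)=\sigma^2u^2/2+\ii\kappa_3u^3/6+o(u^3)$, so that
\[
\frac{u\psi'(u)}{2\psi(u)}=1+\frac{\ii\kappa_3u}{6\sigma^2}+o(u).
\]
Our windows are $1+O(u^2)$, and $|1-K(\psi(u))|\le C\sum_j\pi_j\min(1,4^ju^2)=o(u)$. Hence the jitter~\eqref{eq:V} has mean $\kappa_3/(6\sigma^2)$. If the process is integer-valued, then $\psi'$, and thus $\hat f$, vanishes at the nonzero multiples of $2\pi$. This means that $V$ is uniform modulo $1$. For the Poisson process, the exact jitter therefore keeps the two features of $U-1/3$: it is uniform modulo $1$ and its mean is $1/6$.

\section{Illustrations}\label{sec:illus}

\subsection{An explicit example}\label{sec:ig}

In general the weights $\pi_j$ are only given by a series, and we have not tried to make $V$ small. It may happen, however, that the first factor in~\eqref{eq:V} is already a characteristic function. Let $(T_t)$ be the inverse Gaussian subordinator with mean and variance $t$. Then $\psi(u)=\sqrt{1-2\ii u}-1+\ii u$ and
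\[
\frac{u\psi'(u)}{2\psi(u)}=\frac12+\frac1{2\sqrt{1-2\ii u}}.
\]
This is the characteristic function of $\xi=\max(Z,0)^2$, where $Z\sim N(0,1)$. We recover a known fact: $T_t+\xi$ has a Birnbaum--Saunders distribution, that is, $Z_t=(T_t+\xi-t)/\sqrt{T_t+\xi}$ is standard normal \cite{jorgensen}. In particular its median is $t$.

The same fact gives a direct instance of~\eqref{eq:exact} in $\R^d$. Let $S_t=W(T_t)+\mu T_t$, where $W$ is an independent standard Brownian motion, so that $\Sigma=I+\mu\mu^\top$. Let $V=\sqrt\xi\,Z'+\mu\xi$ with an independent $Z'\sim N(0,I)$. Then $S_t+V-t\mu$ is distributed as $\sqrt{T_t+\xi}\,(Z'+\mu Z_t)$, which is a positive multiple of an $N(0,\Sigma)$ vector.

\subsection{The jittered median without outliers}

Let $d=1$ and $\mu>0$. Suppose that we observe $n$ independent copies of $S_\lambda$, where the law of $S_1$ is known and $\lambda\in\T$ is not. For instance, $\lambda$ may be the intensity of a compound Poisson count, a gamma shape parameter or a number of trials. Assume one of (A1)--(A4). We add to the observations independent copies of the exact jitter built above, call $\mathbf Z$ the resulting sample, and set $\hat\lambda=\Mee(\mathbf Z)/\mu$.

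\begin{proposition}
For every fixed $\lambda$, $\sqrt n(\hat\lambda-\lambda)\to N(0,\sigma_\lambda^2)$ in distribution as $n\to\infty$, where $1/\sigma_\lambda=2\mu\,p_\lambda(0)$. Moreover, $\sigma_\lambda^2\sim(\pi/2)\lambda\sigma^2/\mu^2$ as $\lambda\to\infty$.
\end{proposition}

\begin{proof}
The jittered observations have a continuous positive density and median $\lambda\mu$, so the first assertion is the central limit theorem for the sample median. For the second, we write
\[
\sqrt t\,p_t(0)=\frac{\sqrt t}{2\pi}\int\hat f(u)\,e_t(\psi(u))\,\dd u.
\]
On a small neighbourhood of $0$ we have $|e_t(\psi(u))|\le\ee^{-ctu^2}$, and this neighbourhood contributes $(2\pi\sigma^2)^{-1/2}+o(1)$. Outside it, $|\hat f|$ is at most $|\psi'|$ times an integrable function. The Cauchy--Schwarz inequality gives $|\psi'|^2\le2\sigma^2\Re\psi$ for a L\'evy process and $|\psi'|^2\le\sigma^2(1-|1-\psi|^2)$ for a walk. In both cases,
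\[
\sqrt t\,|\psi'|\,|e_t(\psi)|\le\sqrt t\,|\psi'|\exp\{-t|\psi'|^2/(2\sigma^2)\}.
\]
The right-hand side is bounded and tends to $0$ pointwise, and we conclude by dominated convergence.
\end{proof}

Thus $\hat\lambda$ is consistent for every $\lambda$. For large $\lambda$, the ratio of its asymptotic standard deviation to that of the moment estimator is the same $\sqrt{\pi/2}$ as in \cite{crt}.

\subsection{Confidence intervals in presence of outliers}

Since one jitter serves all times, the observations may have different known exposures $c_i>0$. Let $Y_1,\dots,Y_n$ be independent, with $Y_i$ distributed as $(S_{\lambda c_i}+V)/(\mu c_i)$. The number $B_n$ of those below $\lambda$ is binomial with parameters $n$ and $1/2$. For $1\le l\le n/2$, the interval $[Y_{(l)},Y_{(n+1-l)}]$ therefore contains $\lambda$ with probability exactly $1-2\P(B_n<l)$. If at most $r<l$ observations are replaced by arbitrary values, the interval between the order statistics of ranks $l-r$ and $n+1-l+r$ of the corrupted sample contains the previous one, and so keeps this coverage.

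\appendix

\section{Technical lemmas}

In Lemmas~\ref{lem:algebra}--\ref{lem:cone}, the moment assumption of Theorem~\ref{thm:main} is in force and $\Sigma=2I$. We denote by $\widehat\cB$ the set of Fourier transforms of elements of $\cB$, with the norm carried over from $\cB$.

\begin{lemma}\label{lem:algebra}
(i) $\cB$ is a Banach algebra under convolution, and $\|f_{[s]}\|\le\max(1,s)^p\|f\|$.

(ii) If $w$ is of class $C^k$ and its derivatives of orders $0,\dots,k$ are integrable, then $w=\hat\omega$, where $\omega\in\cB$ is continuous and
\[
|\omega(y)|\le C(1+|y|)^{-k}\sum_{|\beta|\le k}\int|\partial^\beta w|.
\]

(iii) If $f_n\to0$ uniformly and $|f_n(y)|\le C(1+|y|)^{-k}$, then $\|f_n\|\to0$.
\end{lemma}

\begin{proof}
(i) Completeness follows from $(\sum f_n)^*\le\sum f_n^*$. The convolution of two nonnegative radially nonincreasing functions is radially nonincreasing, as it suffices to check this for indicators of centred balls. Hence $(f*h)^*(|y|)$ is bounded by the convolution of $f^*(|\cdot|)$ and $h^*(|\cdot|)$. Since $1+|x+y|\le(1+|x|)(1+|y|)$, we get $\|f*h\|\le\|f\|\,\|h\|$. The last inequality is a change of variables. Part (ii) follows from integration by parts and part (iii) from dominated convergence, because $k>d+p$.
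\end{proof}

\begin{lemma}\label{lem:nu}
For every window $m$, there is $\nu\in\cB$ such that $\hat\nu=m\,(u\cdot\nabla\psi)/(2\psi)$. In particular $\int\nu=1$.
\end{lemma}

\begin{proof}
Let $\chi$ be smooth and radial, equal to $1$ for $|u|\le1$ and to $0$ for $|u|\ge2$. Let $\check\chi$ be its inverse Fourier transform.

\emph{Step 1: a kernel estimate.} Let $L$ be the convolution of $\check\chi$ with the Newtonian field $y/(s_d|y|^d)$, where $s_d$ is the area of the unit sphere and $s_1=2$. Then $\hat L(u)=\ii u\chi(u)/|u|^2$, as a principal value if $d=1$. The field is homogeneous of degree $1-d$ and smooth away from $0$, so $|D^jL(y)|\le C(1+|y|)^{1-d-j}$ for $j=0,1,2$. If $d=1$, then $DL=\check\chi$ is a Schwartz function. If $d\ge2$, then $k=d+1$. In all cases, therefore, $|D^2L(y)|\le C(1+|y|)^{-k}$.

For $x\in\R^d$, put $R_x(y)=x\cdot\{L(y)-L(y-x)-DL(y)x\}$, so that
\[
\hat R_x(u)=\chi(u)\,\frac{\ii u\cdot x}{|u|^2}\left(1+\ii u\cdot x-\ee^{\ii u\cdot x}\right).
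\]
We claim that
\begin{equation}\label{eq:R}
\|R_x\|\le C|x|^3(1+|x|)^{d+p-2}.
\end{equation}
If $|x|\le1$, Taylor's formula gives $|R_x(y)|\le C|x|^3(1+|y|)^{-k}$, and~\eqref{eq:R} follows. If $|x|>1$, we use Taylor's formula for $|y|>2|x|$ and the boundedness of $L$ otherwise, to get
\[
|R_x(y)|\le C|x|^3(|x|+|y|)^{-k}+C|x|\mathbf 1_{|y|\le2|x|}+|x|^2|DL(y)|\mathbf 1_{|y|\le2|x|}.
\]
The first term has norm at most $C|x|^{3+d+p-k}\le C|x|^{d+1+p}$, and the second at most $C|x|^{d+1+p}$. The third has norm at most $C|x|^2$ if $d=1$. If $d\ge2$, the bound $|DL(y)|\le C(1+|y|)^{-1}$ shows that its norm is at most $C|x|^{d+1+p}$. This proves~\eqref{eq:R}.

\emph{Step 2: low frequencies.} Let $a(u)=u\cdot\nabla\psi(u)/(2|u|^2)$ and $b(u)=\psi(u)/|u|^2$, with $a(0)=b(0)=1$. From~\eqref{eq:psi} and $\Sigma=2I$,
\[
2|u|^2\{a(u)-1\}=\int\ii u\cdot x\left(1+\ii u\cdot x-\ee^{\ii u\cdot x}\right)\Pi(\dd x).
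\]
So, for $0<\delta\le1$, we have $\{a(\delta u)-1\}\chi(u)=(2\delta^2)^{-1}\int\hat R_{\delta x}(u)\,\Pi(\dd x)$. By~\eqref{eq:R}, this function belongs to $\widehat\cB$ and has norm at most $C\eta(\delta)$, where
\[
\eta(\delta)=\int|x|^2\,\delta|x|\,(1+\delta|x|)^{d+p-2}\,\Pi(\dd x).
\]
The integrand is nondecreasing in $\delta$ and is bounded by $|x|^2(1+|x|)^{d+p-1}$, which is $\Pi$-integrable by the moment assumption. Thus $\eta(\delta)\to0$ as $\delta\to0$. Since $b(u)=\int_0^12r\,a(ru)\,\dd r$, the function $\{b(\delta u)-1\}\chi(u)$ also has norm at most $C\eta(\delta)$.

Fix $\delta$ so small that $\beta(u)=\{1-b(\delta u)\}\chi(u)$ has norm less than $1$, and let $\alpha(u)=\{a(\delta u)-1\}\chi(u)$. By Lemma~\ref{lem:algebra}(i), $h=(1+\alpha)\sum_{j\ge0}\beta^j-1$ belongs to $\widehat\cB$. For $|u|\le\delta$ we have $a(u)/b(u)=1+h(u/\delta)$. With $\chi_0(u)=\chi(2u/\delta)$, we can write
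\[
\frac{u\cdot\nabla\psi}{2\psi}\,m=\{1+h(\cdot/\delta)\}\chi_0m+w\cdot\nabla\psi,\qquad w=\frac{(1-\chi_0)m}{2\psi}\,u.
\]
The first term is in $\widehat\cB$ by Lemma~\ref{lem:algebra}(i) and (ii).

\emph{Step 3: high frequencies.} By~\eqref{eq:basic} and~\eqref{eq:window}, the functions $w$ and $u_jw$, $1\le j\le d$, are of class $C^k$. Their derivatives up to order $k$ are $O(|u|^{2-2d-k})$, hence integrable. By Lemma~\ref{lem:algebra}(ii), $w\cdot Qu\in\widehat\cB$ and $w=\hat\omega$, where $|\omega(y)|+|D\omega(y)|\le C(1+|y|)^{-k}$. It follows that $\|\omega-\omega(\cdot-x)\|$ is at most $C|x|$ for $|x|\le1$, and at most $C|x|^{d+p}$ for $|x|>1$. Now $w\cdot(\nabla\psi-Qu)$ is the Fourier transform of
\[
\ii\int x\cdot\{\omega(y)-\omega(y-x)\}\,\Pi(\dd x),
\]
which belongs to $\cB$ by the moment assumption.
\end{proof}

\begin{lemma}\label{lem:llt}
Let $m$ be a window and $\nu$ be as in Lemma~\ref{lem:nu}. For $j\ge0$, there is a real continuous function $f_j\in\cB$ with $\hat f_j=\hat\nu\,m\,(1+4^j\psi)^{-d}$. As $j\to\infty$, $(f_j)_{[2^{-j}]}\to g$ uniformly and in $\cB$.
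\end{lemma}

\begin{proof}
For $0<s\le1$, let $\psi_s(v)=s^{-2}\psi(sv)$ and $w_s(v)=m(sv)\{1+\psi_s(v)\}^{-d}$. The constants below do not depend on $s$. The derivatives of $\psi_s$ of orders $1,\dots,k$ are bounded by $C(1+|v|)$. If $sv$ is in the support of $m$, then $\Re\psi_s\ge0$ and~\eqref{eq:window} give
\[
|1+\psi_s(v)|\ge\max(1,|\psi_s(v)|)\ge c\,\frac{(1+|v|)^2}{(1+s|v|)^2}.
\]
At such points, the derivatives of $(1+\psi_s)^{-d}$ up to order $k$ are bounded by
\[
C\sum_{l=0}^k\frac{(1+|v|)^l}{|1+\psi_s(v)|^{d+l}}\le C\,\frac{(1+s|v|)^{2d+2k}}{(1+|v|)^{2d}}.
\]
In view of the decay of $m$, the derivatives of $w_s$ up to order $k$ are bounded by $C(1+|v|)^{-2d}$. Therefore $w_s=\hat g_s$ with $|g_s(y)|\le C(1+|y|)^{-k}$. As $s\to0$, $w_s\to\hat g$ pointwise, hence in $L^1$. So $g_s\to g$ uniformly, $g$ satisfies the same bound as $g_s$, and $g_s\to g$ in $\cB$ by Lemma~\ref{lem:algebra}(iii).

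With $s=2^{-j}$, define $f_j$ by $(f_j)_{[s]}=\nu_{[s]}*g_s$. This function is continuous, belongs to $\cB$ and has the required Fourier transform. It is real because $\hat f_j(-u)=\overline{\hat f_j(u)}$. Since $\|\nu_{[s]}\|\le\|\nu\|$, the function $\nu_{[s]}*(g_s-g)$ tends to $0$ uniformly and in $\cB$. It remains to prove the same for $\nu_{[s]}*g-g$.

Write $\nu=\nu'+\nu''$ with $\nu'=\nu\mathbf 1_{|y|\le R}$. Since $(\nu'')^*\le\min\{\nu^*,\nu^*(R)\}$, we have $\|\nu''\|\to0$ as $R\to\infty$. Both norms of $\nu''_{[s]}*g-g\int\nu''$ are at most $C\|\nu''\|$, for all $s\le1$. For fixed $R$, the function $\nu'_{[s]}*g-g\int\nu'$ tends to $0$ uniformly as $s\to0$, and it is bounded by $C_R(1+|y|)^{-k}$. We conclude with Lemma~\ref{lem:algebra}(iii).
\end{proof}

The next lemma plays for cones the role that the inversion formula of \cite{gil} plays for half-lines.

\begin{lemma}\label{lem:cone}
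Let $f$ be integrable on $\R^d$ with $\int f=1$. Assume that $\hat f(u)=-u\cdot\nabla J(u)$ for $u\ne0$, where $J$ is of class $C^1$ on $\R^d\setminus\{0\}$ and satisfies~\eqref{eq:J}. Then $\int_\cC f=\P(G\in\cC)$ for every cone $\cC$.
\end{lemma}

\begin{proof}
Let $h$ be a smooth function on the unit sphere. Let $\tau\ge0$ be smooth with compact support in $(0,\infty)$ and $\int\tau(r)\,\dd r/r=1$. There is a Schwartz function $\zeta$ with $\hat\zeta(y)=h(y/|y|)\tau(|y|)$, and $\int\zeta=\hat\zeta(0)=0$. For $y\ne0$, the integral $\int_\rho^{1/\rho}\hat\zeta(ry)\,\dd r/r$ converges boundedly to $h(y/|y|)$ as $\rho\to0$. By Fubini's theorem,
\begin{align*}
\int f(y)h(y/|y|)\,\dd y&=\lim_{\rho\to0}\int\zeta(u)\int_\rho^{1/\rho}\hat f(ru)\frac{\dd r}r\,\dd u\\
&=\lim_{\rho\to0}\int\zeta(u)\{J(\rho u)-J(\rho\theta_0)-J(u/\rho)\}\,\dd u.
\end{align*}
Here $\theta_0$ is a fixed unit vector, and the constant $J(\rho\theta_0)$ could be inserted because $\int\zeta=0$. With $\theta=u/|u|$ and any $s>0$,
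\[
J(su)-J(s\theta)=-\int_1^{|u|}\hat f(sr\theta)\frac{\dd r}r.
\]
This is bounded by $C\big|\log|u|\big|$ uniformly in $s$, and it tends to $-\log|u|$ as $s\to0$. By~\eqref{eq:J}, the expression between braces is thus bounded by $C(1+|\log|u||)$ for small $\rho$, and it tends to $-\log|u|$. Hence
\[
\int f(y)h(y/|y|)\,\dd y=-\int\zeta(u)\log|u|\,\dd u,
\]
which does not depend on $f$. The density of $G$ satisfies the assumptions, with the radial function $J(u)=\int_{|u|}^\infty\ee^{-r^2}\dd r/r$. Since smooth functions determine finite measures on the sphere, the lemma follows.
\end{proof}

\begin{lemma}\label{lem:counter}
There is a centred distribution on $\R$, with a continuous density and moments of all orders, whose characteristic function $\phi$ has the following property. If $v$ is measurable, $|v|\le1$ and
\begin{equation}\label{eq:annih}
\int_\R v(u)\,\phi(u)^n\{1-\phi(u)\}\frac{\dd u}u=0\qquad\text{for all }n\ge1,
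\end{equation}
then $v=0$ almost everywhere on $(0,1)$.
\end{lemma}

\begin{proof}
\emph{Step 1: a family of distributions.} Let $\tau$ be smooth, even and supported in $[-1,1]$, with $0\le\tau\le\tau(0)=1$. Let $B(u)=u^3/(1+u^2)^3$. Then $\tau$ and $\ii B$ are the Fourier transforms of real continuous functions $\check\tau$ and $\beta$ which decay faster than any power.

As in the proof of Proposition~\ref{prop}, we can bound $2|\check\tau|+|\beta|$ on dyadic shells by multiples of the $N(0,4^i)$ densities, $i\ge0$. This gives a mixture $f_0$ of these densities, with moments of all orders, such that $2|\check\tau|+|\beta|\le C_0f_0$. Its characteristic function $A$ is even, positive, integrable and strictly decreasing on $[0,\infty)$.

Fix $0<\varepsilon<\min\{1/C_0,A(1)-A(2)\}$ and let $a_j=\varepsilon2^{-j}$. Given $u_1\ge3$ and $u_{j+1}\ge u_j+2$, we set, for $0\le l\le\infty$,
\[
\phi_l(u)=A(u)+\ii\varepsilon B(u)+\sum_{j=1}^la_j\tau(|u|-u_j).
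\]
This is the Fourier transform of $f_0(x)+\varepsilon\beta(x)+2\check\tau(x)\sum_{j\le l}a_j\cos(u_jx)$, a continuous function lying between $0$ and $2f_0$. As $\phi_l(0)=1$ and $\phi_l'(0)=0$, it is a centred density with moments of all orders. The integrals in~\eqref{eq:annih} converge absolutely. We shall take $\phi=\phi_\infty$ for a sequence $(u_j)$ which increases fast enough.

For $\phi$ in this family, let $\cW(\phi)$ be the set of functions $v$ with $|v|\le1$ which satisfy~\eqref{eq:annih}, and let
\[
\Lambda(\phi)=\sup_{v\in\cW(\phi)}\ \max_{0\le x\le1}\left|\int_0^xv(u)\,\dd u\right|.
\]
We equip the family with the distance $\int|\phi-\tilde\phi|\,\dd u/|u|$. If $\phi^{(i)}\to\phi$, and if $v_i\in\cW(\phi^{(i)})$ converges to $v$ in the weak-$*$ topology of $L^\infty$, then $v\in\cW(\phi)$ and $\int_0^xv_i\to\int_0^xv$ uniformly on $[0,1]$. By weak-$*$ compactness, $\Lambda$ is upper semicontinuous.

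\emph{Step 2: for fixed $u_1,\dots,u_{l-1}$, $\Lambda(\phi_l)\to0$ as $u_l\to\infty$.} Take a sequence of values $u_l\to\infty$ and corresponding functions $v\in\cW(\phi_l)$. Along a subsequence, $v$ converges weak-$*$ to some $v_\infty$. Since $\phi_l\to\phi_{l-1}$, we have $v_\infty\in\cW(\phi_{l-1})$. It is enough to show that $v_\infty=0$ almost everywhere on $(0,1)$.

Let $\Gamma_l$ be the compact set $\phi_l(\R)\cup\{0\}$. The Cauchy transform
\[
h(z)=\int_\R\frac{v(u)\,\phi_l(u)\{1-\phi_l(u)\}}{\phi_l(u)-z}\,\frac{\dd u}u
\]
is holomorphic outside $\Gamma_l$. By~\eqref{eq:annih} it vanishes for $|z|>1$, hence on the unbounded component of $\mathbb C\setminus\Gamma_l$. Define $h_\infty$ in the same way from $v_\infty$ and $\phi_{l-1}$. It vanishes on the unbounded component of $\mathbb C\setminus\Gamma_{l-1}$.

Let $y=\varepsilon B(u_l)$ and $I=[a_l/3,2a_l/3]$. The line $\Im z=y$ meets $\Gamma_l$ only at $\phi_l(u_l)$ and $\phi_l(1/u_l)$, whose real parts exceed $a_l$. So, for $x\in I$, the horizontal half-line going left from $x+\ii y$ avoids $\Gamma_l$, and $h(x+\ii y)=0$.

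Split $h=h_1+h_2$, where $h_1$ is the integral over $E=\{u:\big||u|-u_l\big|\le1\}$. On $E$ we have $|\varepsilon B(u)-y|\ge c\,u_l^{-4}\big||u|-u_l\big|$. Integrating first in $x$,
\[
\int_I|h_1(x+\ii y)|\,\dd x\le\frac C{u_l}\int_E\Big(1+\big|\log|\varepsilon B(u)-y|\big|\Big)\dd u\le C\,\frac{\log u_l}{u_l}\to0.
\]
Outside $E$, $\phi_l=\phi_{l-1}$. The only real points of $\Gamma_{l-1}$ are $0$ and $1$, so $I$ is at a positive distance from $\Gamma_{l-1}$. As $y\to0$, it follows that $h_2(x+\ii y)\to h_\infty(x)$ boundedly for $x\in I$. Therefore $h_\infty=0$ on $I$, and thus on the component of $\mathbb C\setminus\Gamma_{l-1}$ which contains the real interval $(0,1)$.

Consider the half-strip $\Omega=\{z:A(1)<\Re z<1,\ \Im z>0\}$. By the choice of $\varepsilon$, $\phi_{l-1}(u)\in\Omega$ if and only if $0<u<1$. On this interval $\Re\phi_{l-1}=A$ is strictly decreasing, so $\Gamma_{l-1}\cap\Omega$ is a graph over the real axis. The points of $\Omega$ above this graph lie in the unbounded component, and those below it lie in the component of $(0,1)$. Hence $h_\infty=0$ almost everywhere in $\Omega$.

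A finite measure is a constant multiple of the distributional derivative $\partial/\partial\bar z$ of its Cauchy transform. So the image of $v_\infty\phi_{l-1}(1-\phi_{l-1})\,\dd u/u$ under $\phi_{l-1}$ vanishes on $\Omega$. As $\phi_{l-1}$ is injective on $(0,1)$, we get $v_\infty=0$ almost everywhere on this interval.

\emph{Step 3: choice of the sequence.} We choose $u_1,u_2,\dots$ in turn. By Step~2, $u_l$ can be taken so large that $\Lambda(\phi_l)<1/l$. By upper semicontinuity, there is then $\rho_l>0$ such that $\Lambda<1/l$ within distance $\rho_l$ of $\phi_l$. For $l\ge2$, we also take $u_l$ so large that the distance from $\phi_l$ to $\phi_{l-1}$ is at most $2^{-l}\min_{j<l}\rho_j$. Then $\phi_\infty$ is within distance $\rho_l$ of $\phi_l$ for every $l\ge1$. Thus $\Lambda(\phi_\infty)=0$, which is the required property.
\end{proof}

\end{document}
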